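# The TTL Approximation for a FIFO Cache Can Fail under Independent Renewal Requests, Even When the Characteristic Time Is Unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Nain and Towsley proved that, under mild regularity conditions, the TTL approximation for an LRU cache is asymptotically exact for independent stationary request processes. They proposed extending this result to FIFO. We show that the extension is false. We construct independent stationary renewal request processes that satisfy their conditions and have a unique FIFO characteristic time, yet make the eviction age of a large FIFO cache oscillate in the long run, from every initial state. The aggregate hit probability stays below its TTL approximation by a positive amount, which is small but does not vanish as the system grows. The inter-request distributions can all be taken from one scale family. Alternatively, they can be chosen so that the characteristic time is unique at every cache size. After two contents are added, every common timer value mispredicts the hit probability of one of them by nearly 1/4.

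## 1 Introduction

The TTL approximation replaces a cache of fixed capacity by a time-to-live (TTL) cache. The timer, called the characteristic time, is chosen so that the expected number of stored contents equals the capacity. For LRU, the method is due to Fagin [9] and to Che et al. [6], and was studied further in [11]. Jiang, Nain and Towsley [14] gave conditions under which it is asymptotically exact, uniformly over contents, for independent stationary and ergodic requests. They listed the extension to FIFO as a future direction.

The approximation for FIFO is already in use. It goes back to Dan and Towsley [8] for the independent reference model (IRM). Under IRM, FIFO and random replacement have the same stationary hit probability [13], and the fluid limit of Tsukada et al. [17] justifies the approximation. Garetto et al. [12] proposed it for renewal requests, treating the time a content spends in a FIFO cache as a constant. Most recently, Wang et al. [18] developed it for a family of policies that includes FIFO, under phase-type renewal requests. They prove that a characteristic time exists, and report simulated errors that generally decrease with the number of contents.

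We ask whether the conditions of [14] make the approximation asymptotically exact for FIFO. One obstacle is easy to see: for nearly periodic requests, the equation defining the characteristic time can have several solutions. We show that the approximation can fail even when the solution is unique and well conditioned.

Our contributions are as follows. We construct a renewal workload that satisfies the conditions of [14] and has a unique characteristic time. We prove that the eviction age of the FIFO cache nevertheless follows a sinusoid in the long run, up to a small error. The cache generates this oscillation itself, since the requests are stationary, independent across contents, and unaffected by the cache. We then derive nonvanishing lower bounds on the errors in the aggregate and individual hit probabilities. The workload is designed for this purpose, and we make no claim about typical traffic.

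Mean-field models with a unique fixed point and a limit cycle are known in other settings, such as wireless backoff [3, 7]. We know of no earlier example for a FIFO cache with independent stationary requests. Instability of a fixed point does not by itself determine the long-run behavior of a finite system, so our proof is global. It uses Popov's frequency-domain method [16]. It also compares the probabilities of leaving a repeller and an attractor, an idea from [2, 10].

Section 2 gives the model, and Section 3 gives the workload and the results. Section 4 treats the characteristic time. Section 5 derives a delay equation for the eviction age, Section 6 proves the oscillation, and Section 7 bounds the errors. Section 8 concludes.

## 2 Model and Background

### 2.1 Content Request Process

There are $n$ contents of unit size. Requests for content $i$ form a stationary renewal process with rate $\lambda_{n,i}$ and continuous inter-request cdf $G_{n,i}$. These processes are independent. The popularity of content $i$ is $p_{n,i}=\lambda_{n,i}/\sum_j\lambda_{n,j}$.

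### 2.2 FIFO Cache

The cache has size $C_n$. A miss inserts the requested content and, if the cache is full, evicts the content inserted earliest. A hit changes nothing. The state at time $0$ is arbitrary and may depend on earlier requests.

The *eviction age* $\tau_n(t)$ is the time since the $C_n$-th most recent miss in $[0,t)$. We set $\tau_n(t)=t$ if there have been fewer misses. Once $C_n$ misses have occurred, the interval $[t-\tau_n(t),t)$ contains exactly $C_n$ misses. A request at time $t$ is then a hit if and only if its content had a miss in that interval.

Let $(H^{\rm FIFO}_{n,i})_{i\le n}$ be any limit point, as $t\to\infty$, of the vector with entries
$$\frac{\mathbb E[\text{number of hits for content } i \text{ in } [0,t)]}{\lambda_{n,i}\,t},$$
and let $H_n^{\rm FIFO}=\sum_i p_{n,i}H^{\rm FIFO}_{n,i}$. For a cache in steady state these are the usual hit probabilities. Our results hold for all initial states and all limit points.

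### 2.3 TTL Approximation

FIFO is approximated by a TTL cache whose timer $T$ is set at each miss and is not reset by hits. Let $U_{n,i}(T)$ be the expected number of requests for content $i$ in $[0,T]$, given a request at $0$ and counting that request. The hit probabilities and the expected occupancy are [4, 15, 18]
$$H^{\rm TTL}_{n,i}(T)=1-\frac1{U_{n,i}(T)},\qquad K_n(T)=\sum_{i=1}^n\frac{\lambda_{n,i}T}{U_{n,i}(T)}.\tag{1}$$
Put $H_n^{\rm TTL}(T)=\sum_ip_{n,i}H^{\rm TTL}_{n,i}(T)$. A *characteristic time* is a solution $T_n$ of $K_n(T_n)=C_n$. By (1), the predicted total miss rate is $C_n/T_n$.

## 3 Overview of Main Results

### 3.1 Assumptions

We recall the relevant conditions of [14], with their labels. Let $\mathcal G$ be the set of all cdfs $G_{n,i}$ rescaled to unit mean. There must be a continuous cdf $\Psi$ on $[0,\infty)$, with mean $m_\Psi>0$, that is pointwise at least every member of $\mathcal G$.

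- **(C1), (C2)** $C_n\sim\beta_0n$, and $0<\beta_0<\beta_1<m_\Psi$ for some $\beta_1$.
- **(R3)** $\mathcal G$ is finite.
- **(R4)** $\mathcal G$ has one element.
- **(R5)** $\mathcal G$ is uniformly Lipschitz.
- **(R6)** $|G(t)-G(t\pm xt)|=O(x)$ as $x\downarrow0$, uniformly in $t$ and $G\in\mathcal G$.
- **(P1)**, in its strong form: for some $\kappa_1\in(1/m_\Psi,1/\beta_1)$, the total popularity outside the $\lceil\kappa_1C_n\rceil$ most popular contents is bounded away from zero.

Under (C1), (R6) and (P1), the error of the TTL approximation for LRU is $O(\sqrt{\log C_n/C_n})$, uniformly over contents [14, Result 3].

### 3.2 The Workload

The parameters are $q\in(1/2,1)$, $g\in(0,1/100)$, $\rho>0$ and $\gamma>0$. They are chosen in this order and do not depend on $n$. "Small $\rho$" and "small $\gamma$" mean below a threshold that depends on the earlier choices. Put
$$\mu=\frac{\rho}{1+q+2\rho/3},\qquad \epsilon=\frac{\mu\rho}{3g}.\tag{2}$$
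Thus $\epsilon$ is of order $\rho^2$. Let $G$ be the following mixture, and let $1/\lambda\in[2,5]$ be its mean.

| Inter-request time | Probability |
|---|---|
| uniform on $[2-\sqrt\rho,\,2+\sqrt\rho]$ | $q$ |
| uniform on $[3-2\epsilon,\,3+\epsilon]$ | $\rho$ |
| $4$ plus a unit exponential | $1-q-\rho$ |

There are three kinds of contents.

- The $n_1=\lfloor\gamma n\rfloor$ *foreground* contents have inter-request cdf $G$. Define $\Lambda$ so that their total rate is $n_1\lambda=\rho\Lambda$.
- Optionally, there are two *probes*. Their inter-request times are uniform on $[3+0.2\epsilon,3+0.3\epsilon]$ and on $[3+0.4\epsilon,3+0.5\epsilon]$, respectively.
- The remaining *background* contents have equal rates summing to $\Lambda$. Their inter-request law is either exponential (*Poisson background*) or a rescaled copy of $G$ (*scaled background*).

The cache size is $C_n=\lfloor3(1+\mu)\Lambda\rfloor$. Unless stated otherwise, results apply to both backgrounds, with or without probes.

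The hazard rate of $G$ is bounded. Hence the hazard rate of a background content is at most some $\bar h=O(\gamma)$, with a constant depending on $q,g,\rho$.

### 3.3 Main Results

For every $\eta\in(0,1/100]$, the parameters can be chosen so that all four results below hold for all large $n$ and every initial state.

**Result 1 (Proposition 4.1).** *The workload satisfies (C1), (C2), (R3), (R5), (R6) and (P1). With scaled background and no probes, it also satisfies (R4). The characteristic time is unique, and $|T_n-3|\le\eta\epsilon$. With Poisson background, $K_n$ is strictly increasing on $[0,\infty)$.*

The eviction age does not concentrate at $T_n$, or at any other value.

**Result 2 (Proposition 6.1).** *There is $c_0>0$, independent of $n$, such that*
$$\limsup_{t\to\infty}\ \mathbb P\Big[\min_\varphi\sup_{|s|\le1/\eta}\big|\tau_n(t+s)-3-\epsilon\cos(\tfrac{3\pi}2s+\varphi)\big|>3\eta\epsilon\Big]\le e^{-c_0n}.\tag{3}$$

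The oscillation changes the aggregate hit probability.

**Result 3 (Proposition 7.1).** *The difference $H_n^{\rm TTL}(T_n)-H_n^{\rm FIFO}$ is at least a positive constant independent of $n$.*

For individual contents, no other choice of timer repairs the approximation.

**Result 4 (Proposition 7.2).** *If the probes are present, then*
$$\inf_{T\ge0}\ \max_{1\le i\le n}\big|H^{\rm FIFO}_{n,i}-H^{\rm TTL}_{n,i}(T)\big|\ge\tfrac14-20\eta.$$

Informally, the mechanism is as follows. A foreground content usually alternates between misses and hits, two time units apart. A fluctuation in the miss rate that changes sign every two time units is therefore only weakly damped. A sinusoid of period $4/3$ is such a fluctuation. It moves the eviction age, which decides the outcome of the rare inter-request times near $3$. At this period, those outcomes reinforce the fluctuation.

## 4 Uniqueness of the Characteristic Time

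**Proposition 4.1.** *Fix $\eta,q,g$. For small $\rho$, small $\gamma$ and large $n$, the assertions of Result 1 hold. Moreover, $K_n'\ge\Lambda/2$ a.e. on $[0,4]$, and $T_n\ge3-O(1/n)$.*

*Proof.* The family $\mathcal G$ has at most four members, none depending on $\gamma$ or $n$. It has one member in the case claimed for (R4). Let $\Psi$ be their maximum. Each member has a density $f$ with $f(t)$ and $tf(t)$ bounded, which gives (R5) and (R6). Since $C_n/n\to3(1+\mu)\gamma\lambda/\rho$, conditions (C1) and (C2) hold for small $\gamma$. All popularities are of order $1/n$, which gives (P1).

A content with rate $\lambda_{n,i}$ and renewal function $U$ contributes $\lambda_{n,i}(U-TU')/U^2$ to $K_n'(T)$. We use the following facts from renewal theory [1, Chapters V and VII]. If the inter-request time $X$ has a bounded, exponentially decaying density, then as $T\to\infty$,
$$U'(T)=\frac1{\mathbb EX}+O(e^{-aT})\ \text{ for some }a>0,\qquad U(T)-\frac T{\mathbb EX}\to\frac{\mathbb EX^2}{2(\mathbb EX)^2}.$$
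So there is $T^*\ge4$, independent of $\gamma$ and $n$, beyond which the foreground and the probes contribute positively. A Poisson content contributes positively for every $T$.

Now let $T\le T^*$. For a background content, $U'\le\bar h$ and $1\le U\le1+\bar hT$. The background therefore contributes at least $0.9\Lambda$ for small $\gamma$.

Foreground inter-request times exceed $1$, so their renewal measure gives mass at most $1$ to each unit interval. Since $\rho/(3\epsilon)\le2g/\rho$,
$$U'\le\sum_{j\ge0}\sup_{[j,j+1)}G'\le\rho^{-1/2}+4g/\rho+2.$$
Wald's identity gives $U\ge\max\{1,\lambda T\}$, so $T/U^2\le5$. The foreground thus contributes at least $-(20g+15\sqrt\rho)\Lambda\ge-\Lambda/4$. The probes contribute $O(1)$. Hence $K_n'\ge\Lambda/2$ a.e. on $[0,T^*]$, and $K_n$ is strictly increasing everywhere for Poisson background.

For either background and $T\ge4$, we have $K_n(T)\ge4\Lambda/(1+4\bar h)>C_n$. So $T_n$ exists and is unique. Finally, $U(3)=1+q+2\rho/3$ for a foreground content, whence
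$$-9\bar h\Lambda-O(1)\le K_n(3)-C_n\le O(1).$$
It follows that $3-O(1/n)\le T_n\le3+18\bar h+O(1/n)$. ∎

## 5 A Delay Equation for the Eviction Age

Define
$$y(t)=\frac{\tau_n(t)-3}{\epsilon},\qquad F(y)=\max\{-2,\min\{y,1\}\},$$
$$w(t)=y(t)+q\,y(t-2)-g\int_{t-3}^tF(y(s))\,ds.\tag{4}$$
We show that $w$ is close to a linear functional of a single Poisson process.

Let $h(t)$ be the sum of the current hazard rates of the background contents. By Poisson embedding [5], we may generate the background requests after time $0$ from a unit-rate Poisson process on $[0,\infty)^2$. A point $(t,v)$ produces a request when $v\le h(t)$, and $v$ selects the content. Let $\Pi$ consist of the times of the points with $v\le\Lambda$. Then $\Pi$ is Poisson with rate $\Lambda$, and its part after $t$ is independent of the history $\mathcal F_t$ of the whole system before $t$.

Write
$$u=\epsilon\Lambda,\qquad N=\epsilon^2\Lambda,\qquad I_t=[t-3,t),\qquad b(I)=\frac{\Pi(I)-\Lambda|I|}{u}.$$
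Note that $N$ is of order $n$. Let $M^{\rm all}(I)$ be the number of misses in $I$. Below, $x=a\pm d$ means $|x-a|\le d$.

**Proposition 5.1.** *For each $q$ there is a constant $Y$ with the following property. Fix $g$ and $\delta\in(0,1)$, put $\sigma=\delta^2/1000$, and take $\rho$ and then $\gamma$ small. Let $W$ be a time window of fixed length, starting after a time that depends only on $q$ and $\rho$. With probability at least $1-e^{-\sigma N+o(n)}$, uniformly in the position of $W$ and the initial state, all $t\in W$ satisfy*
$$|y(t)|\le Y,\qquad |w(t)|\le\delta,\tag{5}$$
$$w(t)=-b(I_t)-q\,b(I_{t-2})\pm Y\rho^{1/16},\tag{6}$$
$$M^{\rm all}(I_t)=3(1+\mu)\Lambda-u\,y(t)\pm Y\rho^{1/16}u.\tag{7}$$

### 5.1 Proof of Proposition 5.1

Put $r=\rho^{1/4}$. Let $M(I)$ count the foreground misses in $I$. Let $S(I,x)$ count the foreground requests in $I$ for which the previous request for the same content was a miss made at most $x$ earlier. Call a background request *fresh* if its content was not requested in the preceding 7 time units. The following lemma is proved in Appendix A.

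**Lemma 5.2.** *Let $\rho$ and then $\gamma$ be small. In any window of fixed length after time $10$, with probability at least $1-e^{-\sigma N+o(n)}$, the following hold for all half-open intervals $I$ with $|I|\le4$ and all $x\in[0,4]$.*

1. $|b(I)|\le\min\{2\sqrt{|I|}+r,\ \delta/4\}$.
2. *The number of foreground requests in $I$ is $\rho\Lambda|I|\pm ru$.*
3. $S(I,x)=\int_0^xM(I-v)\,G(dv)\pm ru$.
4. *The number of non-foreground requests in $I$ and the number of fresh requests in $I$ are both $\Pi(I)\pm ru$.*

Apply the lemma to $W$ extended backward by $O(\log(1/\rho))$. The rest of the argument is deterministic, and implicit constants depend only on $q$. We assume $\epsilon\le\rho<(1-q)/2$.

*Step 1: a rough bound on $\tau_n$.* An interval of length 7 contains more than $2C_n$ fresh requests, all for distinct contents. At most $C_n$ of these contents are cached at its start, so the interval contains at least $C_n$ misses. Thus $\tau_n\le7$, and every fresh request is a miss. The number of non-foreground misses in $I$ is therefore $\Pi(I)\pm ru$. An interval of length $3.4$ then contains more than $C_n$ misses, while one of length $2.5$ contains fewer than $C_n$ requests. Hence $2.5<\tau_n<3.5$.

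*Step 2: foreground misses.* Two foreground inter-request times sum to more than $3.5$. So a foreground request at $t$ is a hit exactly when its predecessor was a miss made at most $\tau_n(t)$ earlier. The number of foreground hits in $I$ thus lies between $S(I,\inf_I\tau_n)$ and $S(I,\sup_I\tau_n)$. By item 3 and continuity in $x$, it equals
$$\int_0^{3+\epsilon y_I}M(I-v)\,G(dv)\pm ru\qquad\text{for some }y_I\in[\inf_Iy,\ \sup_Iy].$$
Put $m(I)=(M(I)-\mu\Lambda|I|)/u$. Since $G(3+\epsilon y_I)=q+\rho(2+F(y_I))/3$, item 2 and (2) give
$$m(I)+\int_0^{3+\epsilon y_I}m(I-v)\,G(dv)=-g|I|F(y_I)\pm2r.\tag{8}$$
In particular,
$$|m(I)|\le(q+\rho)\sup_{0\le v\le4}|m(I-v)|+|I|+2r.$$
We always have $M(I)\le3n_1$, so $|m(I)|=O(1/\rho)$. Iterating the last inequality $O(\log(1/\rho))$ times gives
$$|m(I)|=O(|I|+r).\tag{9}$$
By (9), the inter-request times near 2 contribute $q\,m(I-2)+O(r)$ to the integral in (8). Those near 3 contribute $O(\rho)$. Therefore
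$$m(I)+q\,m(I-2)=-g|I|F(y_I)+O(r).\tag{10}$$

*Step 3: the capacity constraint.* Counting the $C_n$ misses in $[t-\tau_n(t),t)$ gives
$$(1+\mu)\,y(t)=-(m+b)\big([t-\tau_n(t),t)\big)+O(r).$$
So $y=O(1)$ and $\tau_n=3+O(\epsilon)$. By (9) and item 1,
$$y(t)=-m(I_t)-b(I_t)+O(r).\tag{11}$$
This proves (7). It also gives $|y(t)-y(s)|=O(\sqrt{|t-s|}+r)$ for $|t-s|\le1$.

*Step 4: the equation.* Split $I_t$ into $\lceil r^{-1/2}\rceil$ equal intervals and sum (10) over them. We obtain
$$m(I_t)+q\,m(I_{t-2})=-g\int_{t-3}^tF(y(s))\,ds+O(r^{1/4}).$$
Together with (11), this is (6). Finally, (6) and item 1 give $|w|\le\delta/2+Y\rho^{1/16}\le\delta$. ∎

## 6 Persistent Oscillation

**Proposition 6.1.** *For every $\eta\in(0,1/100]$ there are $q$ and $g$ such that, for small $\rho$ and small $\gamma$, the bound (3) holds for some $c_0>0$, all large $n$ and every initial state.*

We first study (4) deterministically. The proposition is proved in Section 6.2.

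### 6.1 Solutions of the Delay Equation

In this subsection $y$ is any locally bounded measurable function, and $w$ is defined from it by (4). Put $\psi=y-F(y)$ and
$$\mathcal L_gy(t)=y(t)+q\,y(t-2)-g\int_{t-3}^ty(s)\,ds=w(t)-g\int_{t-3}^t\psi(s)\,ds.\tag{12}$$
Define
$$R(z)=1+qe^{-2z},\qquad B(z)=\frac{1-e^{-3z}}z,\qquad \Delta_g=R-gB.$$
The kernel $k=\sum_{j\ge0}(-q)^j\mathbf 1_{[2j,2j+3)}$ has Laplace transform $\hat k=B/R$. Iterating (4) shows that a bounded function on $\mathbb R$ with $w\equiv0$ satisfies $y=g\,k*F(y)$, and conversely.

The first lemma identifies the value of $g$ at which the solution $y\equiv0$ loses stability. It is proved in Appendix B.

**Lemma 6.2.** *For $q$ close enough to $1$, there are $g_0,\omega_0,\alpha>0$ with the following properties. As $q\to1$, we have $g_0\to0$ and $\omega_0\to3\pi/2$.*

1. $g_0\operatorname{Re}[(1-i\alpha\omega)\hat k(i\omega)]\le1$ *for all real $\omega$.*
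2. *For some $a>0$ with $qe^{2a}<1$, the only zeros of $\Delta_{g_0}$ in $\operatorname{Re}z\ge-a$ are $\pm i\omega_0$, and they are simple.*
3. *The number $c=g_0B(i\omega_0)/\Delta_{g_0}'(i\omega_0)$ has positive real part.*

Fix such a $q$, with $g_0<1/100$. At $g=g_0$ we can find all bounded solutions.

**Lemma 6.3.** *If $g=g_0$, $y$ is bounded on $\mathbb R$ and $w\equiv0$, then $y(t)=\operatorname{Re}(Ae^{i\omega_0t})$ for some $|A|\le1$.*

*Proof.* We first show, by Popov's method, that $\psi$ is integrable. Put $\phi=F(y)$. The derivative $k'$ is a finite measure with exponentially decaying tails, so $y=g_0k*\phi$ is Lipschitz. Moreover,
$$\psi-\alpha y'=\nu*\phi\quad\text{a.e.},\qquad \nu=g_0(k-\alpha k')-\delta_0,$$
where $\delta_0$ is the unit mass at $0$. By Lemma 6.2(1), the Fourier transform of $\nu$ has nonpositive real part.

Multiply by $\phi$ and integrate over $[-L,L]$. The integral of $\phi y'$ is an increment of a primitive of $F$ along $y$, so it is bounded uniformly in $L$. On the right, replacing $\phi$ by $\phi\mathbf 1_{[-L,L]}$ changes the integral by at most $4\int s\,|\nu|(ds)$. After this replacement, the integral is nonpositive by Parseval's identity. Since $\phi\psi\ge|\psi|$, we get $\int|\psi|<\infty$. As $\psi$ is Lipschitz, $\psi(t)\to0$ as $t\to-\infty$.

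Next write
$$\frac{g_0B}{\Delta_{g_0}}=g_0\hat k+\frac{(g_0\hat k)^2}{1-g_0\hat k}.$$
The last term is $O(|z|^{-2})$ at infinity in $\operatorname{Re}z\ge-a$. Moving its inversion contour to $\operatorname{Re}z=-a$ shows that $g_0B/\Delta_{g_0}$ is the Laplace transform of
$$\Gamma(t)=2\operatorname{Re}(ce^{i\omega_0t})+\Gamma_1(t),\qquad \Gamma_1(t)=O(e^{-at}),\qquad t\ge0.$$
By (12), the bounded function $y+\Gamma*\psi$ is annihilated by $\mathcal L_{g_0}$. Its distributional Fourier transform is thus supported on $\{\pm\omega_0\}$, so the function equals $\operatorname{Re}(Ae^{i\omega_0t})$ for some $A$. Hence
$$y=\operatorname{Re}\xi-\Gamma_1*\psi,\qquad \xi(t)=e^{i\omega_0t}\Big(A-2c\int_{-\infty}^te^{-i\omega_0s}\psi(s)\,ds\Big).$$
As $t\to-\infty$, both $\psi(t)$ and $y(t)-\operatorname{Re}(Ae^{i\omega_0t})$ tend to zero. This forces $|A|\le1$.

For $t_0$ sufficiently negative, $y>-2$ and hence $\psi\ge0$ on $(-\infty,t_0]$. Let $E=\{t\le t_0:\psi(t)>0\}$. On $E$ we have $y>1$, so both $Ae^{i\omega_0t}$ and $\xi(t)$ equal $1+o(1)$ there as $t_0\to-\infty$. By Lemma 6.2(3),
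$$(|\xi|^2)'=-4\psi\operatorname{Re}(c\bar\xi)\le0\qquad\text{on }(-\infty,t_0].$$
Thus $|\xi|\le1$ on this half-line, and consequently $\psi\le|\Gamma_1|*\psi$ there.

The set $E$ has measure $o(1)$ in each period $2\pi/\omega_0$. So $\sup(|\Gamma_1|*\mathbf 1_E)<1$ for sufficiently negative $t_0$. Taking suprema gives $\psi=0$ on $(-\infty,t_0]$.

Therefore $y=\operatorname{Re}(Ae^{i\omega_0t})$ up to time $t_0$. Both functions solve $y=g_0k*F(y)$, so Gronwall's inequality shows that they agree everywhere. ∎

We now take $g$ slightly above $g_0$ and allow a small disturbance. The function $\zeta$ below measures the amplitude and phase of $y$.

**Lemma 6.4.** *Let $Y<\infty$ and $\eta\in(0,1/100]$. There exist $g\in(g_0,1/100)$, constants $\delta\in(0,1)$ and $c_2,L_0>0$, complex numbers $c_1\ne0$ and $z$ with $\operatorname{Re}z>0$ and $\operatorname{Im}z>0$, and a bounded function $D$ on $[0,3]$ with the following properties. Put $\zeta(t)=\int_0^3D(s)y(t-s)\,ds$, and suppose that $|y|\le Y$ and $|w|\le\delta$ on $[t_1-L_0,t_2+L_0]$.*

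1. *For $t\in[t_1,t_2]$ and $|s|\le1/\eta$, we have $|\zeta(t)|\le1+\eta$ and $y(t+s)=\operatorname{Re}(\zeta(t)e^{i\omega_0s})\pm\eta$.*
2. *If $|\zeta(t_1)|\ge1-\eta$, then $|\zeta|\ge1-\eta$ on $[t_1,t_2]$.*
3. *If $|\zeta(t_2)|<1-\eta$, then $|\zeta|<1-\eta$ on $[t_1,t_2]$, and $\zeta'=z\zeta+c_1w$ a.e. there.*
4. *If $|\zeta(t_1)|\ge1-\eta$ and $t_2-t_1\ge L_0$, then $\int_{t_1}^{t_2}y\le-c_2(t_2-t_1)$.*

*Proof.* The simple zero $i\omega_0$ continues to a zero $z=z(g)$ of $\Delta_g$, with $z'(g_0)=c/g_0$. So $\operatorname{Re}z>0$ and $\operatorname{Im}z>0$ for $g$ slightly above $g_0$. Put $c_1=2/\Delta_g'(z)$ and
$$D(s)=c_1\Big(e^{zs}+qe^{z(s-2)}\mathbf 1_{\{s\ge2\}}-g\int_0^se^{zv}dv\Big),\qquad 0\le s\le3.$$
Since $D(3)=c_1e^{3z}\Delta_g(z)=0$, the locally absolutely continuous function $\zeta$ satisfies
$$\zeta'=z\zeta+c_1\mathcal L_gy\quad\text{a.e.}\tag{13}$$
The Laplace transform of $D$ at a point $p$ is $c_1\Delta_g(p)/(p-z)$. It equals $2$ at $z$ and $0$ at $\bar z$. So if $g=g_0$ and $y=\operatorname{Re}(Ae^{i\omega_0t})$, then $\zeta(t)=Ae^{i\omega_0t}$.

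We claim that item 1 holds whenever $|g-g_0|$, $\delta$ and $1/L_0$ are small enough. Otherwise, after translation, it fails at $t=0$ for functions $y_j$ with $g_j\to g_0$, $\delta_j\to0$ and $L_j\to\infty$. Set $y_j=0$ outside $[-L_j,L_j]$. Iterating (4) shows that $y_j-g_jk*F(y_j)\to0$ locally uniformly. The functions $k*F(y_j)$ are uniformly bounded and uniformly Lipschitz. So a subsequence of $y_j$ converges locally uniformly to a bounded solution of $y=g_0k*F(y)$. By Lemma 6.3, the limit is $\operatorname{Re}(Ae^{i\omega_0t})$ with $|A|\le1$, and then $\zeta_j(0)\to A$. This is a contradiction.

Fix such a $g>g_0$, and decrease $\delta$ so that $|c_1|\delta\le\operatorname{Re}z/8$. If $|\zeta(t)|<1-\eta$, item 1 gives $|y|\le1$ on $[t-3,t]$, so $\mathcal L_gy(t)=w(t)$. If also $|\zeta(t)|\ge1/2$, then (13) gives
$$|\zeta|'\ge\tfrac12\operatorname{Re}z-|c_1|\delta>0.$$
So $|\zeta|$ cannot cross the level $1-\eta$ downward. This proves items 2 and 3.

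For item 4, note that $y>-2$ on $[t_1-3,t_2]$ by item 1, so $\psi\ge0$ there. By (12), $\mathcal L_gy\le\delta$, and therefore $|\mathcal L_gy|\le2\delta-\mathcal L_gy$. Now (13) and item 2 give
$$|\zeta|'\ge\tfrac14\operatorname{Re}z+|c_1|\,\mathcal L_gy.$$
Integrate over $[t_1,t_2]$. The left side contributes at most $2\eta$, and
$$\int_{t_1}^{t_2}\mathcal L_gy=(1+q-3g)\int_{t_1}^{t_2}y+O(Y).$$
Since $0<1+q-3g<2$, item 4 follows with $c_2=\operatorname{Re}z/(10|c_1|)$, after enlarging $L_0$. ∎

### 6.2 Proof of Proposition 6.1

We show that random fluctuations start the oscillation exponentially more often than they stop it.

*Choice of constants.* Choose $q$ as above, with $|\omega_0-3\pi/2|\le\eta^2$. Take $Y$ from Proposition 5.1, apply Lemma 6.4, and put $\sigma=\delta^2/1000$. Since $\operatorname{Re}z>0$, we have $B(z)R(z)\ne0$. Since also $\operatorname{Im}z\ne0$,
$$V:=\int_0^1\big(\operatorname{Re}[B(z)R(z)e^{-zv}]\big)^2dv>0.$$
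Put $\theta=\sqrt{\sigma V/2}$, and choose $L\ge\max\{L_0,6\}$ with $e^{-L\operatorname{Re}z}<\theta|c_1|/2$. None of these constants depends on $\rho$ or $\gamma$, which we now take small.

*Blocks.* Let $y$ again be the normalized eviction age. Let $\mathcal A_j$ be the event that (5)–(7) hold on $[jL-L_0,(j+1)L+L_0]$. By Proposition 5.1,
$$\mathbb P[\mathcal A_j^c]\le e^{-\sigma N+o(n)}$$
uniformly over large $j$. Let $\mathcal S_j=\{|\zeta(jL)|<1-\eta\}$, which belongs to $\mathcal F_{jL}$.

On $\mathcal A_j\cap\mathcal S_{j+1}$, Lemma 6.4(3) shows that $\mathcal S_j$ occurs and that
$$\Big|\frac{\zeta(jL)}{c_1}+\int_0^Le^{-zs}w(jL+s)\,ds\Big|=\frac{|e^{-zL}\zeta((j+1)L)|}{|c_1|}<\frac\theta2.$$
Substitute (6), take real parts, and separate the increments of $b$ before and after time $jL$. For $Y\rho^{1/16}/\operatorname{Re}z<\theta/2$, we obtain
$$|Z_j-X_j|<\theta.\tag{14}$$
Here $Z_j$ is $\mathcal F_{jL}$-measurable, and
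$$X_j=\int_0^L\chi(v)\,b(jL+dv),\qquad \chi(v)=\operatorname{Re}\int_v^Le^{-zs}\big(\mathbf 1_{\{s-v\le3\}}+q\mathbf 1_{\{2<s-v\le5\}}\big)ds.$$
For $v\le1$ we have $\chi(v)=\operatorname{Re}[B(z)R(z)e^{-zv}]$, so $\int_0^L\chi^2\ge V$.

*Starting the oscillation.* The variable $X_j$ is independent of $\mathcal F_{jL}$. The variable $uX_j$ is centered compound Poisson, with cumulant generating function
$$s\mapsto\Lambda\int_0^L\big(e^{s\chi(v)}-1-s\chi(v)\big)dv.$$
By Cramér's theorem, for either sign,
$$\mathbb P[\pm X_j\ge\theta]=\exp\{-\Lambda\,\mathcal I(\pm\epsilon\theta)+o(n)\}.$$
The rate function $\mathcal I$ does not depend on $\rho$ or $\gamma$, and $\mathcal I(x)\sim x^2/(2\int\chi^2)$ as $x\to0$. For small $\rho$ and large $n$, both probabilities are therefore at least $e^{-\theta^2N/V}=e^{-\sigma N/2}$.

Whatever the value of $Z_j$, one of these two events contradicts (14). Hence
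$$\mathbb P[\mathcal S_{j+1}]\le e^{-\sigma N+o(n)}+\big(1-e^{-\sigma N/2}\big)\,\mathbb P[\mathcal S_j],$$
and so $\limsup_j\mathbb P[\mathcal S_j]\le e^{-\sigma N/2+o(n)}$.

Call the block $[jL,(j+1)L]$ *oscillating* if $\mathcal A_j\setminus\mathcal S_j$ occurs. We have shown that
$$\limsup_{j\to\infty}\mathbb P[\text{block } j\text{ is not oscillating}]\le e^{-\sigma N/2+o(n)}.\tag{15}$$
For $t$ in an oscillating block, items 1 and 2 of Lemma 6.4 give
$$y(t+s)=\cos\big(\tfrac{3\pi}2s+\arg\zeta(t)\big)\pm3\eta,\qquad|s|\le1/\eta.\tag{16}$$
Since $N$ is of order $n$, this proves (3). ∎

## 7 Failure of Asymptotic Exactness

We keep the constants of Section 6.2, with $\rho$ and then $\gamma$ small.

**Proposition 7.1.** *For all large $n$ and every initial state,*
$$H_n^{\rm TTL}(T_n)-H_n^{\rm FIFO}\ge c_2\epsilon/7.$$

**Proposition 7.2.** *Suppose the probes are present. For all large $n$ and every initial state, each probe has FIFO hit probability $1/4\pm20\eta$. For every $T\ge0$, the TTL hit probability of at least one probe differs from its FIFO hit probability by at least $1/4-20\eta$.*

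### 7.1 Proof of Proposition 7.1

Assume $Y\rho^{1/16}\le c_2/2$. On an oscillating block, (7) and Lemma 6.4(4) give
$$\int_{jL}^{(j+1)L}M^{\rm all}(I_t)\,dt\ge3L\Lambda\,(1+\mu+c_2\epsilon/6).$$
On other blocks the integral is nonnegative. Each miss belongs to $I_t$ for a set of times $t$ of length 3. By (15), the long-run expected FIFO miss rate is therefore at least
$$\big(1+\mu+c_2\epsilon/6-o(1)\big)\Lambda.$$
By Proposition 4.1, the TTL miss rate is $C_n/T_n\le(1+\mu+o(1))\Lambda$. Dividing the difference by the total request rate $(1+\rho+o(1))\Lambda$ proves the claim. ∎

### 7.2 Proof of Proposition 7.2

Assume $\epsilon\le\eta^2$. Let $t$ lie in an oscillating block, and let $s_0<s_1<\cdots$ be the requests of one probe in $[t,t+1/\eta)$. Then $s_l=s_0+3l\pm l\epsilon/2$. Since $9\pi/2\equiv\pi/2\pmod{2\pi}$, (16) gives, for some $\varphi$,
$$y(s_l)=\cos(\varphi+l\pi/2)\pm0.1.$$
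A probe request is a hit if and only if its predecessor was a miss and the time between them is at most the current value of $\tau_n$.

Divide the requests into consecutive groups of four, each starting where the cosine is smallest. The cosines in a group are $-x,x',x,-x'$, with $x\ge1/\sqrt2$. The first request has $y<0$ and is a miss. There are two cases.

- If the second request is a hit, then $x'\ge0.1$. The third is a miss because it follows a hit. The fourth is a miss because it has $y\le0$.
- If the second request is a miss, then the third is a hit because it has $y>0.5$. The fourth is then a miss.

So each group contains exactly one hit. Allowing for incomplete groups at both ends, the window contains $1/(12\eta)\pm6$ hits. In all cases it contains at most $1/\eta$ hits. Averaging over $t$ and using (15), the probe's hit rate is $1/12\pm(6\eta+o(1))$. Its mean inter-request time lies in $[3,3+\epsilon]$, so its hit probability is $1/4\pm20\eta$.

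If $T\le3+0.4\epsilon$, the second probe has TTL hit probability $0$. If $T\ge3+0.3\epsilon$, the first probe has $U(T)\ge2$, and hence TTL hit probability at least $1/2$. Every $T$ falls into one of these cases. ∎

## 8 Conclusions

The conditions of [14] do not make the TTL approximation asymptotically exact for FIFO. This remains so for renewal requests with a unique characteristic time, even if they come from one scale family, or if the occupancy function is strictly increasing. An exactness theorem for FIFO needs a further assumption that excludes the oscillation found here.

The aggregate gap in our example is small, and we have not evaluated it numerically. The error close to $1/4$ concerns two designated contents. It remains open how large the aggregate gap can be when the characteristic time is unique, and whether a gap can occur with Zipf popularity and a single scale family.

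## A Proof of Lemma 5.2

All counts in the lemma are monotone in $I$ and $x$. Their centering terms change by $O(1)$ when $x$ or an endpoint of $I$ moves by $1/n$. For item 3, this holds because $G$ has a bounded density and a bounded interval contains $O(n)$ foreground requests. By a union bound over a grid of mesh $1/n$, it suffices to treat a fixed $x$ and a fixed $I$ with $|I|\le5$, with $r$ and $\delta$ halved in the tolerances.

*Item 1.* Bernstein's inequality for a Poisson variable gives
$$\mathbb P[|b(I)|\ge s]\le2\exp\Big\{-\frac{Ns^2}{2|I|+\epsilon s}\Big\}.$$
For small $\rho$, this is at most $2e^{-N}$ when $s=2\sqrt{|I|}+r/2$, and at most $2e^{-\sigma N}$ when $s=\delta/8$.

*Items 2 and 3.* The count in item 2 is a sum of $n_1$ independent variables in $[0,3]$, with total mean $\rho\Lambda|I|$.

For item 3, list the foreground misses $s_1<s_2<\cdots$ from time $\inf I-4$ on. Let $x_j$ be the time from $s_j$ to the next request for the same content. The cache uses no future information, so $x_j$ has cdf $G$ and is independent of $s_1,\dots,s_j,x_1,\dots,x_{j-1}$. The difference to be bounded is the sum of the martingale differences
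$$\mathbf 1_{\{x_j\le x,\ s_j+x_j\in I\}}-\int_0^x\mathbf 1_{\{s_j+v\in I\}}\,G(dv).$$
Each is at most 1 in absolute value, and only the first $6n_1$ can be nonzero.

In both cases, the Azuma–Hoeffding inequality bounds the probability of a deviation $ru/2$ by $2\exp\{-c'r^2u^2/n_1\}$, for an absolute constant $c'>0$. Since $n_1\le5\rho\Lambda$, we have $r^2u^2/n_1\ge N/(5\sqrt\rho)$. The bound is thus at most $2e^{-N}$ for small $\rho$.

*Item 4.* Let $Q_1$ count the points in $I$ that belong to exactly one of $\Pi$ and the background request process. Its compensator is $Q^*=\int_I|h(t)-\Lambda|\,dt$, so
$$\mathbb E\exp\{2Q_1-(e^2-1)Q^*\}\le1.$$
The Cauchy–Schwarz inequality gives $\mathbb Ee^{Q_1}\le(\mathbb Ee^{7Q^*})^{1/2}$. By stationarity, $h(t)$ has mean $\Lambda$, and it is a sum of at most $n$ independent variables in $[0,\bar h]$. Jensen's inequality and Hoeffding's lemma then give
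$$\mathbb Ee^{Q_1}\le2e^{O(n\bar h^2)}.$$

Let $Q_2$ count the background requests in $I$ that are not fresh. Let $J_i$ count the requests for background content $i$ in $I$ and the preceding 7 time units. Then $Q_2\le\sum_i(J_i-1)^+$. The $J_i$ are independent and are stochastically dominated by Poisson variables of mean $12\bar h$. Hence
$$\mathbb Ee^{Q_2}\le e^{O(n\bar h^2)}.$$

For fixed $\rho$, we have $n\bar h^2=O(\gamma^2n)$, whereas $N$ is of order $\gamma n$. Both expectations are therefore at most $2e^N$ for small $\gamma$. Also $ru/8=rN/(8\epsilon)\ge2N$ for small $\rho$. Markov's inequality gives $\mathbb P[Q_l>ru/8]\le2e^{-N}$ for $l=1,2$. The probes add at most four requests, and item 4 follows. ∎

## B Proof of Lemma 6.2

Put $\kappa=1-q$ and $\omega_*=3\pi/2$. All limits are as $\kappa\to0$.

*Choice of $g_0$, $\omega_0$ and $\alpha$.* For $\omega=\omega_*+\kappa x/2$, we have $R(i\omega)=1-qe^{-i\kappa x}$. Since $\omega_*B(i\omega_*)=1-i$,
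$$J_\kappa(x):=\kappa\omega_*\hat k(i\omega)\to J(x):=\frac{1-i}{1+ix},$$
locally uniformly together with all derivatives. We have $J(-1)=1$ and $J'(-1)=(1-i)/2$. So $\operatorname{Im}J_\kappa$ has a zero $x_0\to-1$. Define
$$\omega_0=\omega_*+\frac{\kappa x_0}2,\qquad g_0=\frac1{\hat k(i\omega_0)},\qquad \alpha=-\frac{\operatorname{Re}J_\kappa'(x_0)}{\omega_0\operatorname{Im}J_\kappa'(x_0)}.$$
Then $g_0\sim\kappa\omega_*$ and $\alpha\omega_*\to1$.

*Item 1.* The even function $P(\omega)=g_0\operatorname{Re}[(1-i\alpha\omega)\hat k(i\omega)]$ satisfies $P(\omega_0)=1$ and $P'(\omega_0)=0$. In the variable $x$, it converges locally in $C^2$ to
$$\operatorname{Re}[(1-i)J(x)]=1-\frac{(1+x)^2}{1+x^2}.\tag{17}$$
We claim that $P(\omega)<1$ for all $\omega\ne\pm\omega_0$ when $\kappa$ is small.

Suppose instead that $P(\omega)\ge1$ along a sequence $\kappa\to0$, with $\omega\ge0$ and $\omega\ne\omega_0$. Since $|(1-i\alpha\omega)B(i\omega)|\le3+2\alpha$, we must have $|R(i\omega)|=O(\kappa)$. Thus $\omega=j\pi/2+\kappa x/2$, with $j$ odd and positive and $x$ bounded.

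If $j=3$ along a subsequence, then (17) forces $x\to-1$. But $P$ is strictly concave in a fixed neighborhood of $x=-1$, with its maximum 1 at $x_0$. This is a contradiction.

For $j\ne3$ we have, uniformly in $j$,
$$P(\omega)=\operatorname{Re}\frac{v_j}{1+ix}+o(1)\le\frac{\operatorname{Re}v_j+|v_j|}2+o(1),\qquad v_j=-\Big(1+\frac{3i}j\Big)(1-i^j).$$
The inequality holds because $1/(1+ix)$ lies on the circle with center $1/2$ and radius $1/2$. Now $v_1=-4-2i$, while $\operatorname{Re}v_j<0$ and $|v_j|<1.7$ for $j\ge5$. So $P(\omega)\le0.85+o(1)$, again a contradiction. This proves the claim and item 1.

*Items 2 and 3.* Let $0<g\le g_0$. If $\Delta_g(i\omega)=0$, then $P(\omega)=g_0/g\ge1$. By the claim, $g=g_0$ and $\omega=\pm\omega_0$.

Every zero of $\Delta_g$ in $\operatorname{Re}z\ge0$ satisfies $|z|\le2g/\kappa$, and $\Delta_0=R$ has no such zero. By continuity in $g$ and Rouché's theorem, $\Delta_g$ has no zero in this half-plane for $g<g_0$. By Hurwitz's theorem, $\Delta_{g_0}$ has none in the open half-plane.

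If $qe^{2a}<1$, then $\Delta_{g_0}$ has only finitely many zeros in $\operatorname{Re}z\ge-a$. For small $a>0$, they are therefore just $\pm i\omega_0$. Finally,
$$\Delta_{g_0}'(i\omega_0)=-2qe^{-2i\omega_0}-g_0B'(i\omega_0)\to2.$$
So these zeros are simple, and $c/g_0\to(1-i)/(2\omega_*)$, which has positive real part. ∎
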